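# Exact minimum average distance placement in normed spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points and an integer $p$, the minimum average distance placement problem asks for $p$ of the points whose pairwise distances have the smallest sum. Krumke, Marathe, Noltemeier, Radhakrishnan, Ravi and Rosenkrantz (1997) left its complexity in the plane open.

We solve the problem exactly, for every norm on $\mathbb R^d$ and arbitrary node weights, using $n^{c(d)}$ arithmetic operations, comparisons and evaluations of the norm. The bound depends neither on $p$ nor on the ratio between the largest and smallest distance. For norms that embed isometrically in $L_1$, including the Euclidean and Manhattan norms, $c(d)$ is polynomial in $d$. The same bounds follow for maximum cut and maximum bisection of point sets. The exponents are very large, so these results classify the problems without giving practical methods.

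We also show that the problem is NP-hard for metrics arbitrarily close to a line metric, and for the maximum norm in dimension $O(\log n)$.

## 1. Introduction and motivation

Facilities that interact with one another should be placed close together. A parallel job is a standard example. It needs $p$ of the free processors of a machine, and if all its parts communicate, the traffic it generates is proportional to the sum of the distances between those processors. The same objective arises when one looks for the most cohesive group of a given size in a data set.

Krumke et al. [16] called such questions *compact location problems*. They studied three measures of a placement: its diameter (Min-Dia), the sum of its distances (Min-Sum), and the sum of its squared distances (Min-Var). All three problems are NP-hard in general metrics. In the Euclidean plane, (Min-Dia) and (Min-Var) can be solved in polynomial time [2]. Planar (Min-Sum) is the one open entry in the complexity table of [16].

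The algorithms for the other two measures start from a small amount of geometric information. A set of minimum variance consists of the points nearest to its centroid. A set of minimum diameter can be recovered by bipartite matching once a diametral pair is known. An optimal set $P$ for (Min-Sum) is cut out by a level curve of $x\mapsto\sum_{y\in P}\|x-y\|$, and this curve depends on all $p$ unknown points.

We show that (Min-Sum) can nevertheless be solved with polynomially many operations in every normed space of fixed dimension. Small dimension alone does not explain this, since the problem is NP-hard on slightly perturbed line metrics. Our algorithm also uses the convexity of the norm along rays, which lets it treat arbitrarily many distance scales at once.

Section 2 gives the definitions, Section 3 states the results, and Section 4 reviews earlier work. The hardness proofs are in Section 5. Section 6 develops three geometric tools, and Section 7 presents the algorithm. Sections 8 and 9 contain extensions and open questions.

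## 2. Preliminaries and problem definitions

**Definition 2.1.** An instance of (Min-Sum) in $(\mathbb R^d,\|\cdot\|)$ consists of a set $V$ of $n\ge2$ distinct points, real node weights $\omega(x)$, and an integer $0\le p\le n$. A *placement* is a set $P\subseteq V$ with $|P|=p$. We seek a placement minimizing
$$\operatorname{cost}(P)=\sum_{\{x,y\}\subseteq P}\|x-y\|+\sum_{x\in P}\omega(x).$$

For $\omega=0$ and $p\ge2$ this is equivalent to minimizing the average distance. In the metric version, an arbitrary metric replaces the norm.

We charge one step for an arithmetic operation, a comparison of real numbers, or an evaluation of the norm. Bit complexity is treated in Section 8.2. Coordinates are assumed to satisfy
$$\|x\|_\infty\le\|x\|\le\|x\|_1. \tag{1}$$
The usual coordinates do so for every $\ell_q$ norm, and every norm has such coordinates by Auerbach's lemma.

A norm is *$L_1$-embeddable* if $\|x\|=\int|\langle\xi,x\rangle|\,d\nu(\xi)$ for a finite measure $\nu$ on $\{\xi:\|\xi\|_1=1\}$. The $\ell_q$ norms with $1\le q\le2$ are of this kind [4]. By (1), every coordinate vector has norm 1, so $\nu$ has mass $d$. We may therefore write
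$$\|x\|=d\,\mathbb E|\langle\xi,x\rangle| \tag{2}$$
for a random vector $\xi$ with $\|\xi\|_1=1$. The algorithm will not need to know its distribution.

For $x\ne0$ put $\hat x=x/\|x\|$. For a set $D$ of nonzero points, $\hat D$ is the corresponding multiset of unit vectors. Define
$$G(x,y)=\|x\|+\|y\|-\|x-y\|.$$
We extend $G$ bilinearly to finitely supported functions, identifying sets and multisets with their multiplicity functions. Thus $G(D,D)$ is a sum over ordered pairs, including the diagonal. Likewise $f(D)=\sum_{x\in D}f(x)$. If $\sum_xu(x)=0$, then
$$G(u,u)=-\sum_{x,y}u(x)u(y)\|x-y\|. \tag{3}$$

**Observation 2.2.**

(a) *We have $0\le G(x,y)\le2\min(\|x\|,\|y\|)$, $G(x,x)=2\|x\|$, and $G(tx,ty)=tG(x,y)$ for $t>0$. The function $G$ is 2-Lipschitz in each argument.*

(b) *As functions of $t>0$, $G(tx,y)$ is nondecreasing and $G(tx,y)/t$ is nonincreasing.*

(c) *If $\|x\|,\|y\|\ge t>0$, then $G(x,y)\ge tG(\hat x,\hat y)$.*

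Part (a) follows from the axioms of a norm. Part (b) holds because $t\mapsto G(tx,y)$ is concave and nonnegative on $[0,\infty)$ and vanishes at 0. Applying (b) to both arguments gives (c).

**Observation 2.3.** *Each of the following operations produces another instance of* (Min-Sum)*, up to an additive constant in the cost.*

(a) *To exclude a set of points, delete it.*

(b) *To include a set $I$, delete it, subtract $|I|$ from $p$, and add $\sum_{y\in I}\|x-y\|$ to each remaining weight $\omega(x)$.*

(c) *To select $V\setminus P$ instead of $P$, replace $p$ by $n-p$ and $\omega(x)$ by $-\omega(x)-\sum_{y\in V}\|x-y\|$.*

## 3. Summary of results

Steps are counted as in Section 2.

1. For every norm on $\mathbb R^d$, all optimal placements can be found deterministically in $n^{c(d)}$ steps, where $c(d)$ depends only on $d$ (Theorem 7.7). The Euclidean case with $d=2$ answers the question of [16] in the usual real-number model of computational geometry.
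2. For $L_1$-embeddable norms, $c(d)$ is polynomial in $d$ (Theorem 7.7). The Euclidean and Manhattan problems thus take quasi-polynomially many steps in polylogarithmic dimension.
3. The same bounds hold for maximum cut, with or without prescribed part sizes (Corollary 8.1).
4. Even without node weights, (Min-Sum) is NP-hard for metrics within a factor $1\pm\zeta$ of a line metric, for every fixed $\zeta>0$. It is also NP-hard for the maximum norm in dimension $O(\log n)$ (Propositions 5.1 and 5.2).

The algorithm branches a bounded number of ways. In one branch it correctly fixes a constant fraction of the selected points or of the unselected points, so the recursion has logarithmic depth. Two techniques make such a branching possible. A test along rays locates the distance scales occupied by an optimal placement. Minimum cuts then decide points that are spread over many scales.

## 4. Related work

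Krumke et al. [16] gave a $(2-2/p)$-approximation for metric (Min-Sum) and observed that the problem is easy on a line. Exact geometric algorithms for diameter and variance are due to Aggarwal et al. [2], with improvements by Eppstein and Erickson [11].

The closest work on geometric (Min-Sum) concerns Manhattan distances. Bender et al. [3] obtained a $7/4$-approximation in the plane and an approximation scheme in every fixed dimension. Demaine et al. [8] gave an exact $O(p^{7.5})$ algorithm when every point of the planar integer grid is available. They also used single exchanges to prove that optimal sets are convex. We know of no published exact polynomial algorithm for arbitrary point sets in either the Euclidean or the Manhattan plane.

Approximation schemes are known for maximizing the sum of distances in low dimension [7, 12] and for metric maximum cut [13]. Selecting a subset of minimum Riesz energy, a related pairwise objective, is NP-hard in the Euclidean plane [10].

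Several of our ingredients are standard. The kernel $G$ is twice the Gromov product, also known as the covariance transform of a metric [9]. Lemma 6.1 uses the rounding argument of Ageev and Sviridenko [1], and Lemma 6.3 uses empirical approximation as in the study of zonoids [5]. We use the theorem of Picard and Ratliff [17] that a quadratic function of binary variables with nonpositive off-diagonal coefficients can be minimized by one minimum cut. Enclosing an optimum between two biased minimizers is related to monotonicity [18] and persistency [15] in binary optimization.

## 5. Hardness results

We first show that our algorithm cannot extend to all metrics of bounded doubling dimension, unless P = NP.

**Proposition 5.1.** *For every fixed $\zeta>0$,* (Min-Sum) *without node weights is NP-hard on metrics $c$ that admit a map $\pi:V\to\mathbb R$ with*
$$(1-\zeta)|\pi(x)-\pi(y)|\le c(x,y)\le(1+\zeta)|\pi(x)-\pi(y)|.$$

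**Proof.** We reduce from Clique. Let $H$ be a graph on $\{1,\dots,m\}$ and let $2\le k\le m$. Put $b=\max(4m,\lceil3/\zeta\rceil)$, $r_i=b^i$ and $L=b^{m+1}$. Take points $x_1,\dots,x_m,z_1,\dots,z_{4m}$ and $p=4m+k$. The distances between distinct points are
$$c(x_i,x_l)=r_i+r_l-[il\in E(H)],\qquad c(z_a,z_{a'})=|a-a'|,\qquad c(z_a,x_i)=L-\frac{(k-1)r_i}{4m}.$$

The triangle inequality is immediate for three points of the same type, and for two $z$-points with one $x$-point. In a triangle $z_ax_ix_l$, the sides at $z_a$ are the two longest, and they differ by at most $|r_i-r_l|\le c(x_i,x_l)$. So $c$ is a metric. For $\pi(x_i)=r_i$ and $\pi(z_a)=L+a$, every ratio $c(x,y)/|\pi(x)-\pi(y)|$ lies in $[1-3/b,1+3/b]$.

A placement that omits some $z_a$ contains at least $3m$ of the $z$-points and some $x_i$. Removing $x_i$ saves at least $3mL/2$, while adding $z_a$ costs at most $mL+16m^2<3mL/2$. Hence an optimal placement consists of all the $z$-points and $k$ of the $x$-points.

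The terms $r_i$ cancel in the cost of such a placement. What remains is a constant minus the number of edges induced by the $k$ chosen vertices. The optimum therefore reveals whether $H$ has a $k$-clique. □

Next we show that the exponent cannot be polynomial in $d$ for all norms, unless NP has quasi-polynomial algorithms. The logarithmic-dimensional embeddability used here is due to Guruswami and Indyk [14]. We include a construction for completeness.

**Proposition 5.2.** (Min-Sum) *without node weights is NP-hard for the maximum norm in dimension $O(\log n)$.*

**Proof.** Minimum bisection is NP-hard on cubic graphs [6]. Color such a graph with ten colors so that vertices at distance one or two have different colors. Give the vertices distinct binary labels of length $\lceil\log_2n\rceil$. For each color, bit position and bit value, let $X$ be the set of matching vertices, and introduce the coordinate $y\mapsto\min(2,\operatorname{dist}(y,X))$.

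No coordinate separates $x$ and $y$ by more than $\min(2,\operatorname{dist}(x,y))$. The closed neighborhood of $y$ contains at most one vertex with the color of $x$. Choose $X$ to contain $x$, and to omit that vertex if it differs from $x$. This coordinate attains the bound.

Thus adjacent vertices are at distance 1 and all other pairs are at distance 2. A set of $p=n/2$ vertices with $s$ outgoing edges costs $p(p-1)-(3p-s)/2$. Minimizing the cost minimizes $s$. □

## 6. Geometric properties of placements

### 6.1. Exchanging groups of points

Fix any origin and put $\psi(x)=\omega(x)+p\|x\|$. Then $\operatorname{cost}(P)=\psi(P)-\frac12G(P,P)$ for every placement $P$.

**Lemma 6.1.** *Let $P$ be optimal and $0<p<n$. There is a number $\tau$ such that*
$$\sigma(x):=\psi(x)-G(x,P)-\tau$$
*is nonpositive on $P$ and nonnegative on $V\setminus P$. Put $\mu(x)=|\sigma(x)|$. If $u:V\to\mathbb R$ has sum zero, with values in $[-1,0]$ on $P$ and in $[0,1]$ elsewhere, then*
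$$\sum_x|u(x)|\,\mu(x)\ge\tfrac12G(u,u). \tag{4}$$

**Proof.** On the polytope of vectors $\chi\in[0,1]^V$ with sum $p$, consider
$$\Phi(\chi)=\sum_x\psi(x)\chi(x)-\tfrac12G(\chi,\chi).$$
By (3), $\Phi$ is concave in each direction $1_y-1_x$. A nonintegral $\chi$ has two fractional coordinates, and we can shift mass between them, without increasing $\Phi$, until one becomes integral. Hence $P$ minimizes $\Phi$ on the whole polytope, and
$$0\le\Phi(P+u)-\Phi(P)=\sum_xu(x)\bigl(\psi(x)-G(x,P)\bigr)-\tfrac12G(u,u).$$
Taking $u=1_y-1_x$ with $x\in P$ and $y\notin P$ shows that $\tau$ exists. Since $u$ has sum zero, subtracting $\tau$ inside the sum gives (4). □

We call $\mu(x)$ the *margin* of $x$.

### 6.2. Finding a profitable exchange

**Lemma 6.2.** *For $0<\theta\le1$ there is $\gamma(\theta)\in(0,1]$, depending only on $\theta$ and $d$, with the following property. Let $X,Y$ be independent random points of the unit ball, with finitely supported distributions $\alpha,\beta$ and $\mathbb E\|X-Y\|\ge\theta$. Then there are $0\le\alpha'\le\alpha$ and $0\le\beta'\le\beta$ of equal mass such that*
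$$G(\beta'-\alpha',\beta'-\alpha')\ge\gamma(\theta).$$
*For $L_1$-embeddable norms one can take $\gamma(\theta)=\theta^2/(4d^3)$.*

**Proof.** Divide $[-1,1]^d$ into $N=\lceil16d/\theta\rceil^d$ equal cubes. By (1), they cover the unit ball and have diameter at most $\theta/8$. With probability at least $\theta/4$ we have $\|X-Y\|\ge\theta/2$. So there are two cubes $Q,Q'$ at distance at least $\theta/4$ with $\alpha(Q)\beta(Q')\ge a:=\theta/(4N^2)$. Take $\alpha'$ and $\beta'$ of mass $a$, supported on $Q$ and $Q'$ respectively. By (3), the claim holds with $\gamma(\theta)=a^2\theta/4$.

Now assume (2). By (1), some coordinate $i$ satisfies $\mathbb E|Y_i-X_i|\ge\theta/d$. By symmetry, assume $\mathbb E(Y_i-X_i)_+\ge\theta/(2d)$. Let $\alpha'$ and $\beta'$ be the unnormalized laws of $X$ and $Y$ on the event $Y_i>X_i$. Put $v=\beta'-\alpha'$ and $m=\sum_xv(x)x$. Then $\|m\|\ge m_i\ge\theta/(2d)$.

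For fixed $\xi$, let $W(t)$ be the $v$-mass of $\{x:\langle\xi,x\rangle>t\}$. All the inner products lie in $[-1,1]$, so
$$-\sum_{x,y}v(x)v(y)|\langle\xi,x-y\rangle|=2\int_{-1}^1W(t)^2\,dt\ge\Bigl(\int_{-1}^1W(t)\,dt\Bigr)^2=\langle\xi,m\rangle^2.$$
Therefore $G(v,v)\ge d\,\mathbb E\langle\xi,m\rangle^2\ge\|m\|^2/d\ge\theta^2/(4d^3)$. □

Put $\kappa=\gamma(1)$. Apply the lemma with $X=0$ and $Y$ uniform on $\hat D$. Since $G\ge0$ and $G(0,\cdot)=0$, every finite set $D$ of nonzero points satisfies
$$G(\hat D,\hat D)\ge\kappa|D|^2. \tag{5}$$

### 6.3. Describing an unknown set

**Lemma 6.3.** *For $0<\eta\le1/2$ there is an explicit finite family $\mathcal H$ of functions on the unit ball, depending only on $d$ and $\eta$, with the following property. For every $p\ge1$ and every multiset $Y$ of at most $p$ points of $\mathbb R^d$, some $h\in\mathcal H$ satisfies*
$$|G(x,Y)-p\,h(x)|\le\eta p\qquad\text{whenever }\|x\|\le1. \tag{6}$$
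*For $L_1$-embeddable norms, the family can be chosen so that $\log|\mathcal H|$ and the time to evaluate a member are polynomial in $d/\eta$.*

We say that $h$ *describes* $Y$ if (6) holds.

**Proof.** On the unit ball, $G(\cdot,Y)/p$ is 2-Lipschitz with values in $[0,2]$. Divide $[-1,1]^d$ into cubes of $\ell_1$-diameter at most $\eta/4$. It suffices to take all functions that are constant on each cube and whose values are multiples of $\eta/2$ in $[0,2]$.

Now assume (2), and pad $Y$ with copies of 0 until it has $p$ points. Let $G_1(a,t)=|a|+|t|-|a-t|$. For $|a|\le1$, clipping $t$ to $[-1,1]$ does not change $G_1(a,t)$. Choose $y$ uniformly from $Y$, independently of $\xi$, and let $t$ be the clipped value of $\langle\xi,y\rangle$. Then
$$G(x,Y)/p=\mathbb E\bigl[d\,G_1(\langle\xi,x\rangle,t)\bigr]\qquad(x\in[-1,1]^d).$$
The integrand lies in $[0,2d]$. It is $2d$-Lipschitz in $x$ for $\|\cdot\|_\infty$, and $2d$-Lipschitz in $(\xi,t)$ for $\|\cdot\|_1$.

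Take a grid of mesh $\eta/(16d)$ in $[-1,1]^d$. By Hoeffding's inequality and a union bound, some sample of $s=O(d^3\eta^{-2}\log(d/\eta))$ pairs $(\xi,t)$ has empirical mean within $\eta/4$ of the expectation at every grid point. The error on the whole cube is then at most $\eta/2$. Rounding all sample coordinates toward zero, to multiples of $\eta/(4d(d+1))$, adds at most $\eta/2$.

Let $\mathcal H$ consist of all averages of $s$ functions $d\,G_1(\langle\xi,\cdot\rangle,t)$ whose parameters are such multiples in $[-1,1]$. Then $\log|\mathcal H|=O(sd\log(d/\eta))$. □

## 7. An exact algorithm for (Min-Sum)

### 7.1. Basic technique

Set
$$\delta=\frac{\kappa}{1000},\qquad\varepsilon=\delta^2,\qquad K=\frac{8}{\kappa\varepsilon},\qquad\theta=\frac{\delta}{20K},\qquad\eta=\frac{\min(\kappa\varepsilon^2,\gamma(\theta))}{64},$$
and let $\mathcal H$ be the family of Lemma 6.3 for this $\eta$. Until Section 7.5 we assume
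$$1/\varepsilon\le p\le n/2.$$
Put $j=\lceil\varepsilon p\rceil$, so that $\varepsilon p\le j\le2\varepsilon p$.

A *move* is either the inclusion of at least $\varepsilon p$ points or the exclusion of at least $\varepsilon n$ points. It is *correct* for $P$ if all the included points belong to $P$, or none of the excluded points does. We shall construct a bounded number of moves such that every optimal placement has a correct one.

The origin is placed at the center of a smallest ball containing three quarters of $V$. If almost all of $V$ and $P$ lie within a constant multiple of its radius, many points have large margins. A description from $\mathcal H$ then decides them.

Distant points may have margins too small for this. For them we use the points near the origin as a reservoir. Adding or removing distant points can be compensated cheaply in the reservoir, which in effect removes the cardinality constraint. Since $G\ge0$, the resulting problem is a minimum cut problem.

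### 7.2. Enclosing an optimum between two cuts

Let $Z\subseteq V$ consist of points of norm at least $t>0$. Given $f:Z\to\mathbb R$ and $e>0$, put
$$F(x,y)=G(x,y)-tG(\hat x,\hat y),\qquad g(T)=f(T)-\tfrac12F(T,T)\quad(T\subseteq Z).$$
Observation 2.2(c) gives $F\ge0$, so $g$ is submodular. Define

- $\operatorname{Upper}(Z,t,f,e)$ to be any minimizer of $g(T)-3e|T|$;
- $\operatorname{Lower}(Z,t,f,e)$ to be any minimizer of $g(T)+3e|T|$.

Each is found by one minimum cut [17].

**Lemma 7.1.** *Let $P,\sigma,\mu$ be as in Lemma 6.1, and let $A=P\cap Z$. Suppose that*

(i) *$\mu(D)\ge\frac12G(D,D)-e|D|$ whenever $D\subseteq A$ or $D\subseteq Z\setminus A$;*

(ii) *$|f(x)-F(x,A)-\sigma(x)|\le e$ for all $x\in Z$.*

*Then $\operatorname{Lower}\subseteq A\subseteq\operatorname{Upper}$, and each of the two sets differs from $A$ in at most $10e/(\kappa t)$ points.*

**Proof.** For $D$ as in (i),
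$$g(A\triangle D)-g(A)=\pm\bigl(f(D)-F(D,A)\bigr)-\tfrac12F(D,D),$$
with the plus sign for an addition and the minus sign for a removal. By (ii), (i) and (5),
$$g(A\triangle D)-g(A)\ge\tfrac12\kappa t|D|^2-2e|D|. \tag{7}$$

Let $U=\operatorname{Upper}$ and $D=A\setminus U$. Submodularity and (7) give
$$g(U\cup D)-g(U)\le g(A)-g(A\setminus D)\le2e|D|.$$
The definition of $U$ makes the left side at least $3e|D|$, so $D$ is empty.

Similarly, let $L=\operatorname{Lower}$ and $D=L\setminus A$. Then
$$-3e|D|\ge g(L)-g(L\setminus D)\ge g(A\cup D)-g(A)\ge-2e|D|,$$
so again $D$ is empty.

Finally, let $D$ be $U\setminus A$ or $A\setminus L$. Comparing the minimizer with $A$ gives $g(A\triangle D)-g(A)\le3e|D|$. Together with (7), this yields $|D|\le10e/(\kappa t)$. □

### 7.3. Generating the moves

The procedure is given in Fig. 1. Once the origin has been chosen, we write $V_\rho=\{x\in V:\|x\|\le\rho\}$. Ties are broken arbitrarily.

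> **Procedure Moves$(V,\omega,p)$**
>
> 1. Find a smallest ball that is centered at a point of $V$ and contains at least $3n/4$ points of $V$. Let $R>0$ be its radius, and translate its center to the origin.
> 2. Let $\psi_0$ be a median of $\psi$ on $V_R$. Propose including $\{x\in V_R:\psi(x)\le\psi_0\}$. Propose excluding $\{x\in V_R:\psi(x)\ge\psi_0\}$.
> 3. For $i=0,\dots,\lceil2/\eta\rceil$, set $\tilde\tau=\psi_0-i\eta pR$, $\varphi=\psi-\tilde\tau$ and $\mathcal R=\{R,KR,KR/\delta\}$, and do the following.
>
>    (a) For each $h\in\mathcal H$, say that $x\in V$ *passes* if $\|x\|\ge R$ and $\varphi(x)/\|x\|-p\,h(\hat x)<-2\eta p$. If at least $j$ points pass, propose including the $j$ passing points of smallest norm, and add the largest of their norms to $\mathcal R$.
>
>    (b) For each $\rho\in\mathcal R$ and $h\in\mathcal H$, put $\tilde\sigma(x)=\varphi(x)-p\rho\,h(x/\rho)$ on $V_\rho$. Propose including the points with $\tilde\sigma<-2\eta p\rho$. Propose excluding those with $\tilde\sigma>2\eta p\rho$.
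>
>    (c) For each $\rho\in\mathcal R$, compute $Z=\operatorname{Sweep}(\rho)$. Propose excluding $\{x\in V:\|x\|\ge\rho\}\setminus Z$. For each $h\in\mathcal H$, propose including $\operatorname{Lower}(Z,\rho,f,15j\rho)$, where $f(x)=\varphi(x)-p\rho\,h(\hat x)$.
> 4. Return the proposals that are large enough to be moves.
>
> **Procedure Sweep$(\rho)$**
>
> Start with $Z=\emptyset$. Take the points $x\in V$ with $\|x\|\ge\rho$ in nonincreasing order of norm. For each, replace $Z$ by $\operatorname{Upper}(Z\cup\{x\},\|x\|,\varphi,5\delta p\|x\|)$. Return $Z$.

*Fig. 1. Generating the moves. Each proposal is a separate alternative.*

Since $|\mathcal R|\le|\mathcal H|+3$, the number of moves is at most a number $M=O(|\mathcal H|^2/\eta)$ that does not depend on the instance. Every member of $\mathcal R$ is at least $R$.

### 7.4. Correctness

Fix an optimal placement $P$, and take $\tau,\sigma,\mu$ from Lemma 6.1 for the origin chosen in Step 1. **Throughout this subsection, suppose that no returned move is correct for $P$.** We derive a contradiction.

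Both sets in Step 2 have at least $3n/8$ points, and $0\le G(x,P)\le2pR$ on $V_R$. If $\tau>\psi_0$, the inclusion is correct. If $\tau<\psi_0-2pR$, the exclusion is correct. So $\tau\in[\psi_0-2pR,\psi_0]$, and some iteration of Step 3 has $|\tau-\tilde\tau|\le\eta pR$. We consider only this iteration. In it,
$$|\varphi(x)-G(x,P)-\sigma(x)|\le\eta pR\qquad(x\in V). \tag{8}$$

Call $x$ *$\rho$-neutral* if $x\in V_\rho$ and $\mu(x)\le4\eta p\rho$.

**Lemma 7.2.** *For each $\rho\in\mathcal R$, fewer than $\varepsilon p$ points of $V_\rho\cap P$ and fewer than $\varepsilon n$ points of $V_\rho\setminus P$ fail to be $\rho$-neutral.*

**Proof.** Let $h$ describe $P/\rho$. By (6) and (8), $|\tilde\sigma-\sigma|\le2\eta p\rho$ on $V_\rho$. Both proposals of Step 3(b) therefore agree with $P$, and together they contain every point of $V_\rho$ that is not neutral. By assumption, both are too small to be moves. □

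The neutral points form the reservoir.

**Lemma 7.3.** *Let $|D|\le p/4$.*

(a) *If $D\subseteq P$, then $\mu(D)\ge\frac12G(D,D)-2pR|D|$.*

(b) *If $D\subseteq V\setminus P$, $\rho\in\mathcal R$ and $|P\setminus V_\rho|\le\delta p$, then $\mu(D)\ge\frac12G(D,D)-2p\rho|D|$.*

**Proof.** There are at least $3n/4-p-\varepsilon n\ge p/4$ unselected $R$-neutral points. Let $D'$ consist of $|D|$ of them. Exchanging $D$ with $D'$ in (4) gives
$$\mu(D)\ge\tfrac12G(D,D)-G(D,D')-\mu(D').$$
Here $G(D,D')\le2R|D|^2\le pR|D|$ and $\mu(D')\le4\eta pR|D|\le pR|D|$. This proves (a).

For (b), there are at least $p-\delta p-\varepsilon p\ge p/4$ selected $\rho$-neutral points. Choose $D'$ among them and argue in the same way. □

The next lemma shows that the short list $\mathcal R$ meets the range of norms of every large distant part of $P$.

**Lemma 7.4.** *Let $C\subseteq P$ have $2j$ points, with smallest norm $\rho_0\ge KR$ and largest norm $\rho_1$. Then $\mathcal R\cap[\rho_0,\rho_1]\ne\emptyset$.*

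**Proof.** Consider Step 3(a) for a function $h$ that describes $P/\rho_0$. For $\|x\|\ge R$, the quantity tested there differs by at most $2\eta p$ from
$$\lambda(x):=\frac{\sigma(x)}{\|x\|}+\sum_{y\in P}\left[\frac{G(x,y)}{\|x\|}-\frac{G(\rho_0\hat x,y)}{\rho_0}\right]. \tag{9}$$
Thus a passing point has $\lambda(x)<0$, and a point with $\lambda(x)<-4\eta p$ passes.

If $\|x\|\le\rho_0$, every bracket in (9) is nonnegative by Observation 2.2(b). Hence every passing point of norm at most $\rho_0$ has $\sigma(x)<0$ and belongs to $P$.

We next show that more than half of $C$ passes. Take any $j$ points $x_1,\dots,x_j$ of $C$, with norms $r_1\le\dots\le r_j$, and put
$$b_l=\mu(x_l)-\sum_{i<l}G(x_l,x_i)-r_l+2pR.$$
Lemma 7.3(a), applied to $\{x_1,\dots,x_l\}$, says that $b_1+\dots+b_l\ge0$ for every $l$. The numbers $1/r_l$ are positive and nonincreasing, so summation by parts gives $\sum_lb_l/r_l\ge0$.

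For $x=x_l$, every bracket in (9) is nonpositive. Keep only those with $y=x_i$ and $i<l$, and apply Observation 2.2(c) to their second terms. We obtain
$$\lambda(x_l)\le-\frac{b_l}{r_l}+\frac{2pR}{r_l}-1-\sum_{i<l}G(\hat x_l,\hat x_i).$$
Summing over $l$ and using (5),
$$\sum_{l=1}^j\lambda(x_l)\le\frac{2pj}{K}-\frac{\kappa j^2}{2}\le-\frac{\kappa j^2}{4}.$$
So some $x_l$ has $\lambda(x_l)\le-\kappa j/4<-4\eta p$, and passes. As the $j$ points were arbitrary, more than $j$ points of $C$ pass.

Step 3(a) therefore proposes an inclusion and records a radius of at most $\rho_1$. If this radius were smaller than $\rho_0$, the inclusion would be a correct move. □

**Lemma 7.5.** *Let $\rho\in\mathcal R$, $|P\setminus V_\rho|\le\delta p$ and $\rho'\ge\rho/\delta$. Then $\operatorname{Sweep}(\rho')$ has at most $p/16$ points and contains every point of $P$ of norm at least $\rho'$.*

**Proof.** We show by induction that the current set has at most $p/16$ points and contains all points of $P$ processed so far.

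After a point of norm $t\ge\rho'$ is added, the set has at most $p/16+1\le p/4$ points. Let $A$ be its intersection with $P$, and let $e=5\delta pt$. Since $R\le\rho\le\delta t$, Lemma 7.3 gives condition (i) of Lemma 7.1.

For condition (ii), inequality (8) gives
$$|\varphi(x)-F(x,A)-\sigma(x)|\le G(x,P\setminus A)+tG(\hat x,\hat A)+\eta pR.$$
Each point of $P\cap V_\rho$ contributes at most $2\rho$ to the right side. Each other point of $P$ contributes at most $2t$, because it either belongs to $A$ or has norm at most $t$. The total is at most $2p\rho+2\delta pt+\eta pR\le e$.

By Lemma 7.1, the new set contains $A$ and has at most $\delta p+50\delta p/\kappa\le p/16$ points. □

We can now refute the standing assumption.

**Proposition 7.6.** *If $1/\varepsilon\le p\le n/2$, then for every optimal placement, Procedure Moves returns a correct move.*

**Proof.** Suppose not, and keep the notation above. Put $\rho^*=KR/\delta$. There are three cases.

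*Case 1: $|P\setminus V_{KR}|>\delta p$.* List $P$ in nonincreasing order of norm. Let $C_0$ consist of the first $\lceil\delta p/2\rceil$ points, and let $C_1,C_2,C_3$ be the next three blocks of $2j$ points. Since $\delta p\ge1000$ and $j\le\delta p/500$, the four blocks have at most $\delta p$ points in total. They all lie outside $V_{KR}$.

By Lemma 7.4, $\mathcal R$ contains a number $\rho'$ in the range of norms of $C_1$ and a number $\rho$ in that of $C_3$. We have $KR\le\rho\le\rho'$, and the norms of $C_2$ lie in $[\rho,\rho']$.

We claim that $\rho<\varepsilon\rho'$. By Lemma 7.2, $C_2$ contains a set $D$ of $j$ points that are $\rho'$-neutral. Lemma 7.3(a), Observation 2.2(c) and (5) give
$$4\eta p\rho'j\ge\mu(D)\ge\tfrac12\kappa\rho j^2-2pRj\ge\tfrac14\kappa\rho j^2.$$
Thus $\rho\le16\eta\rho'/(\kappa\varepsilon)\le\varepsilon\rho'/4$, which proves the claim. In particular, $p\rho\le j\rho'$.

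All points of $P\setminus V_\rho$ lie in the four blocks, so Lemma 7.5 applies. The set $Z=\operatorname{Sweep}(\rho')$ has at most $p/16$ points, and
$$A:=P\cap Z=\{x\in P:\|x\|\ge\rho'\}\supseteq C_0.$$
Let $h$ describe $\hat A$, and consider the corresponding call to Lower in Step 3(c), with $t=\rho'$ and $e=15j\rho'$. Condition (i) of Lemma 7.1 follows from Lemma 7.3. At most $6j$ points of $P\setminus A$ lie outside $V_\rho$, and their norms are less than $\rho'$. Hence (6) and (8) give
$$|f(x)-F(x,A)-\sigma(x)|\le G(x,P\setminus A)+2\eta p\rho'\le2p\rho+12j\rho'+2\eta p\rho'\le e.$$
This is condition (ii). The proposed inclusion is therefore contained in $P$, and its size is at least
$$\frac{\delta p}{2}-\frac{150j}{\kappa}\ge\frac{\delta p}{5}\ge\varepsilon p.$$
It is a correct move, a contradiction.

*Case 2: $|P\setminus V_{KR}|\le\delta p$, and at least $n/20$ points of $V$ have norm at least $\rho^*$.* Apply Lemma 7.5 with $\rho=KR$ and $\rho'=\rho^*$. The exclusion proposed in Step 3(c) for $\rho^*$ is disjoint from $P$ and has at least $n/20-p/16\ge\varepsilon n$ points. It is a correct move, a contradiction.

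*Case 3: $|P\setminus V_{KR}|\le\delta p$, and fewer than $n/20$ points of $V$ have norm at least $\rho^*$.* Let $A$ and $B$ be the sets of selected and unselected $\rho^*$-neutral points. Lemma 7.2 gives
$$|A\cup B|\ge0.9n,\qquad|A|\ge p-\delta p-\varepsilon p\ge p/2,\qquad|B|\ge0.9n-p\ge p/2.$$

Let $\ell$ be the average distance between $A$ and $B$. Some $x_0\in A$ has average distance at most $\ell$ to $B$. By the triangle inequality, its average distance to $A$ is at most $2\ell$. By Markov's inequality, at least nine tenths of $A\cup B$ lie within distance $20\ell$ of $x_0$. These are more than $3n/4$ points, so the minimality of $R$ gives $\ell\ge R/20=\theta\rho^*$.

Apply Lemma 6.2, scaled by $\rho^*$, to the uniform distributions on $A$ and $B$. Since both sets have at least $p/2$ points, $u=\frac p2(\beta'-\alpha')$ is admissible in (4). Also $\sum_x|u(x)|\le p$. Hence
$$4\eta p^2\rho^*\ge\sum_x|u(x)|\,\mu(x)\ge\tfrac12G(u,u)\ge\tfrac18\gamma(\theta)p^2\rho^*.$$
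This contradicts $\eta\le\gamma(\theta)/64$. □

### 7.5. The recursion and its running time

**Theorem 7.7.** *For every norm on $\mathbb R^d$, in coordinates satisfying (1), all optimal placements of a node-weighted* (Min-Sum) *instance on $n$ distinct points can be found deterministically with $n^{c(d)}$ arithmetic operations, comparisons and norm evaluations. The exponent $c(d)$ depends only on $d$. For $L_1$-embeddable norms it is bounded by a polynomial in $d$.*

**Proof.** We generate candidates recursively, using Observation 2.3.

- If $p>n/2$, first pass to the complementary instance.
- If $p<1/\varepsilon$, list all placements.
- Otherwise run Procedure Moves, and recurse separately on every move that leaves a feasible instance.

A correct move turns an optimal placement into an optimal placement of the smaller instance. By Proposition 7.6, every optimal placement of the original instance therefore appears among the candidates. We compare their costs and keep the best ones.

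Complementation preserves $p(n-p)$, and every move multiplies this product by at most $1-\varepsilon$. The recursion thus has depth at most $(2/\varepsilon)\ln n$ and at most
$$M^{(2/\varepsilon)\ln n}=n^{(2/\varepsilon)\ln M}$$
leaves. Each leaf lists at most $n^{1/\varepsilon}$ placements. A call to Procedure Moves takes a number of steps polynomial in $n$, $d$ and $M$, using a strongly polynomial minimum cut algorithm. We may therefore take $c(d)=O(\varepsilon^{-1}\log(dM))$.

For $L_1$-embeddable norms, Lemma 6.2 gives $\kappa=1/(4d^3)$. The numbers $1/\varepsilon$, $1/\theta$ and $1/\eta$ are then polynomial in $d$. By Lemma 6.3, so is $\log M$. □

In particular, an instance has at most $n^{c(d)}$ optimal placements, whatever its node weights.

## 8. Extensions

### 8.1. Maximum cut

**Corollary 8.1.** *Under the assumptions and within the bounds of Theorem 7.7, one can partition $V$ into two parts so as to maximize the sum of the distances between the parts. The part sizes may be prescribed or free.*

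**Proof.** Put $\omega(x)=-\frac12\sum_{y\in V}\|x-y\|$. The value of the cut $(P,V\setminus P)$ is then $-2\operatorname{cost}(P)$. Apply the theorem for the prescribed $p$, or for every $p$. □

Such a partition also minimizes the sum of the distances within the two parts, so the corollary covers min-sum 2-clustering.

### 8.2. Bit complexity

Suppose that the input is rational, and that the norm of a rational vector is rational and computable in polynomial time. This holds for the Manhattan and maximum norms. Every node weight in the recursion is a signed original weight plus an integer combination of original distances, with polynomially bounded coefficients. The other numbers in Fig. 1 also have polynomial length. The bounds of Theorem 7.7 then hold on a Turing machine, up to a factor polynomial in the input length.

For the Euclidean norm, comparing two placements means comparing sums of square roots, which is not known to be possible in polynomial time on a Turing machine. In that model we obtain the following.

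**Corollary 8.2.** *For fixed $d$, rational points and $\omega=0$, a placement within a factor $1+2^{-b}$ of the Euclidean optimum can be computed on a Turing machine in time polynomial in $b$ and the input length.*

**Proof.** Define a norm on the plane by
$$N(u,v)=\max_{t\in\{0,\,2^{-s},\,2\cdot2^{-s},\,\dots,\,1\}}\frac{(1-t^2)|u|+2t|v|}{1+t^2}.$$
The coefficient vectors are unit vectors with angular spacing at most $2^{1-s}$. Hence $N$ lies between $1-4^{-s}$ times the Euclidean norm and the Euclidean norm itself. The maximand is unimodal in $t$, so $N$ can be evaluated exactly by binary search.

Since $N$ is monotone in $|u|$ and $|v|$, the expression $N(\cdots N(N(x_1,x_2),x_3)\cdots,x_d)$ is a norm on $\mathbb R^d$. It satisfies (1) and is within a factor $(1-4^{-s})^{-d}$ of the Euclidean norm. Take $s=b+d$ and solve the instance exactly for this norm. The exponent in Theorem 7.7 does not depend on $s$. □

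## 9. Concluding remarks

In the real-number model, all three compact location problems of [16] are now known to be polynomially solvable in the Euclidean plane. Table 1 collects our results for (Min-Sum).

**Table 1.** Exact solution of (Min-Sum). Steps are counted as in Section 2.

| Distances | Result |
|---|---|
| Euclidean plane | Polynomially many steps |
| Any norm on $\mathbb R^d$ | $n^{c(d)}$ steps |
| $L_1$-embeddable norms, including $\ell_q$ for $1\le q\le2$ | $n^{\operatorname{poly}(d)}$ steps |
| Maximum norm, $d=O(\log n)$ | NP-hard |
| Metrics within a factor $1\pm\zeta$ of a line metric | NP-hard |

We have not optimized the constants, and the exponent is enormous even for $d=2$. Two questions remain open. Is there an algorithm with a small exponent in the plane? Can the Euclidean problem be solved in $n^{O(d)}$ steps, as (Min-Var) can?
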